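# Twice the Sparsity Is the Threshold for Spurious Local Minimizers in Least Squares with Sparsity and Nonnegativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $b=A\bar x$, where $A$ is a real $M\times N$ matrix and $\bar x\ge0$ has at most $k$ nonzero entries. Consider minimizing $\|Ax-b\|^2$ over the nonnegative vectors with at most $s$ nonzero entries. We ask how many rows $A$ needs if every such $\bar x$ is to be the only local minimizer. The answer jumps at $s=2k+1$. For $k\le s\le2k$, every matrix with this property satisfies $N\le(4+\epsilon)M+c(k,\epsilon)$, and $N\le M+c(k)$ if its entries are nonnegative. For $s\ge2k+1$, exactly $2k+1$ rows are needed, whatever $N$ is. They can be chosen so that gradient support projection converges linearly to $\bar x$ from every feasible point. The lower bound rests on a dimension-free Ramsey theorem for vectors with pairwise positive inner products.

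## 1 Introduction

This paper concerns the local minimizers of the problem
$$\min\ r(x):=\tfrac12\|Ax-b\|^2\quad\text{s.t.}\quad x\in\mathcal F:=\{x\in\mathbb R^N: x\ge0,\ \|x\|_0\le s\},\tag{1}$$
where $A\in\mathbb R^{M\times N}$ and $\|x\|_0$ counts the nonzero entries of $x$.

Pan, Xiu and Zhou [1] use (1) to search for sparse nonnegative solutions of $Ax=b$. The guarantee for their gradient support projection algorithm (GSPA) is convergence to a local minimizer when $A$ is *$s$-regular*, that is, when any $s$ columns are linearly independent. It is natural to ask when such a guarantee already implies recovery.

**Definition 1.1.** Let $1\le k\le s\le N$. The matrix $A$ is *$(k,s)$-benign* if, for every $\bar x\ge0$ with $\|\bar x\|_0\le k$, the only local minimizer of (1) with $b=A\bar x$ is $\bar x$.

The question depends on the sign constraint. Without it, any least squares fit with $s$ nonzero coefficients is a local minimizer; see Beck and Eldar [2] and Lämmel and Shikhman [3]. With it, all the coefficients must be positive, and this may exclude every wrong support.

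Uniqueness of the global minimizer is well understood. Donoho and Tanner [4] and Fuchs [5] obtain it from $2k+1$ measurements, and Schiebinger, Robeva and Recht [6] treat Gaussian deconvolution. Budgets $s>k$ are used to analyze thresholding methods under restricted condition numbers [7, 8], with a conditional hardness result in [9]. Spurious local minimizers in related low-rank problems are constructed in [10, 11]. These negative results concern worst-case instances. For Definition 1.1, we know of no earlier lower bound on $M$ that grows with $N$.

We first prove that, for $s\le2k$, a benign matrix cannot have many columns with pairwise positive inner products. We then deduce a lower bound on $M$ that is linear in $N$, with no assumption on $A$. Finally, we show that one more unit of budget removes the obstruction. Table 1 collects the results.

**Table 1.** The least number of rows of a $(k,s)$-benign matrix with $N$ columns.

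| | $k\le s\le 2k$ | $s\ge 2k+1$ |
|---|---|---|
| real entries | at least $(N-c(k,\epsilon))/(4+\epsilon)$ | $2k+1$ |
| nonnegative entries | at least $N-c(k)$ | $2k+1$ |
| positive entries | no such matrix if $N\ge n_k$ | $2k+1$ |

The case $s\le2k$ is the main contribution. Its proof passes to order-homogeneous subsequences, as Bukh, Loh and Nivasch [12] and Pór [13] do for Tverberg partitions. They work in a fixed dimension, whereas ours is unbounded. The case $s\ge2k+1$ is a short application of the classical sign counting of total positivity [14]. A related bound of twice the true width, for planar ReLU networks, appears in [15].

Section 2 gives a certificate for spurious local minimizers. Section 3 proves the Ramsey theorem, and Section 4 derives the lower bounds. Section 5 treats $s\ge2k+1$, and Section 6 concludes.

## 2 Local Minimizers and Traps

Write $a_1,\dots,a_N$ for the columns of $A$, and put $Q=A^TA$ and $Q_\Gamma=A_\Gamma^TA_\Gamma$. We abbreviate $K\cup\{i\}$ and $K\setminus\{i\}$ to $K+i$ and $K-i$. We use the following fact about *Stieltjes matrices* [16]: a positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse.

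The first two lemmas are elementary and are included for completeness.

**Lemma 2.1.** *Let $x\in\mathcal F$ have support $\Gamma$. If $|\Gamma|=s$, then $x$ is a local minimizer of (1) if and only if $\nabla_\Gamma r(x)=0$. If $|\Gamma|<s$, then it is a local minimizer if and only if it minimizes $r$ over $\mathbb R^N_+$.*

**Proof.** If $|\Gamma|=s$, the feasible points near $x$ are the nearby vectors supported on $\Gamma$. If $|\Gamma|<s$, every coordinate can be increased separately, so a local minimizer satisfies the KKT conditions on $\mathbb R^N_+$. Convexity of $r$ gives both claims. ∎

Supports with positive least squares coefficients are the conic version of Wolfe's corrals [17]. The next lemma expresses the familiar fact that a boundary point of a polyhedron nearest to an interior point lies inside a facet.

**Lemma 2.2.** *Let $A_\Gamma$ have full column rank, with $|\Gamma|\ge2$. If the least squares coefficients $x$ of $b$ on $\Gamma$ are positive, then for some $j\in\Gamma$ the fit on $\Gamma-j$ has positive coefficients and a nonzero residual.*

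**Proof.** Put $G=Q_\Gamma^{-1}$ and let $j$ minimize $x_j/\sqrt{G_{jj}}$. The new coefficients are
$$x_i-x_jG_{ij}/G_{jj}>x_i-x_j\sqrt{G_{ii}/G_{jj}}\ge0.$$
The squared residual increases by $x_j^2/G_{jj}$. ∎

**Definition 2.1.** A *trap* is a pair $(u,\Gamma)$ such that

1. $|\Gamma|\ge s$, $A_\Gamma$ has full column rank, and $(Qu)_\Gamma=0$;
2. $u_j\ne0$ for $j\in\Gamma$, and $u_j\le0$ for $j\notin\Gamma$;
3. $u$ has at most $k$ negative entries.

A trap in a subfamily of the columns extends by zeros to a trap of $A$. Reordering the columns or rescaling them by positive factors preserves the existence of traps.

**Proposition 2.1.** *If $k\le s\le2k$ and $A$ is $(k,s)$-benign, then $A$ is $s$-regular and has no trap.*

**Proof.** Suppose $Av=0$ and $0<\|v\|_0\le s$. After a change of sign, $v=v^+-v^-$ has at most $k$ negative entries. Then $v^+$ is a second global minimizer for $\bar x=v^-$, a contradiction.

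Suppose $(u,\Gamma)$ is a trap. Put $\bar x_j=|u_j|-u_j$ on $\Gamma$ and $\bar x_j=-u_j$ elsewhere. Then $\bar x\ge0$ and $\|\bar x\|_0\le k$. The vector $x=\bar x+u\ne\bar x$ is nonnegative, has support $\Gamma$, and satisfies $\nabla_\Gamma r(x)=0$. If $|\Gamma|=s$, it is a local minimizer. If $|\Gamma|>s$, repeated use of Lemma 2.2 gives a local minimizer with $r>0$. Both contradict the hypothesis. ∎

## 3 Traps in Acute Families

In this section $k\le s\le2k$. A family of vectors is *acute* if all its pairwise inner products are positive. We show that every large $s$-regular acute family has a trap, whatever the dimension.

### 3.1 Homogeneous Sequences

Consider a sequence of ordered families $\mathcal A_\nu=(a_1,a_2,\dots)$ whose sizes tend to infinity. Call it *homogeneous* if, for every $n$ and every integer polynomial $f$ in the inner products of $n$ vectors, there is a sign in $\{-,0,+\}$ that $f$ takes on all increasing $n$-tuples of $\mathcal A_\nu$ for all large $\nu$.

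Any collection of families of unbounded size yields a homogeneous sequence of subfamilies. Indeed, list the polynomials as $f_1,f_2,\dots$. Ramsey's theorem gives a subfamily of size $\nu$ on which each of $f_1,\dots,f_\nu$ has constant sign. A diagonal subsequence makes each sign eventually independent of $\nu$.

Fix a homogeneous sequence of $s$-regular families. All asymptotic notation refers to $\nu\to\infty$ with the indices fixed, and statements about signs hold for large $\nu$.

The quantities compared below have their squares and signs given by rational functions, over $\mathbb Q$, of the inner products. By comparison with rational numbers, each has a limit in $[-\infty,\infty]$. *Its limit and its sign depend only on the relative order of the indices involved.* In particular, we may insert further indices between given ones.

Let $a_t^K$ be the component of $a_t$ orthogonal to $\operatorname{span}\{a_l:l\in K\}$. For $|I|\le s$, write the exterior product of the $a_i$, $i\in I$, in increasing order as $V(I)\,\omega_I$, where $V(I)>0$ and $\|\omega_I\|=1$. If $|K|<s$ and $h$ elements of $K$ lie between $i,j\notin K$, then
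$$\cos\angle(a_i^K,a_j^K)=(-1)^h\langle\omega_{K+i},\omega_{K+j}\rangle.\tag{2}$$
For $|K|\le s$, $l\in K$ and $t\notin K$, let $B_{lt}$ be the coefficient of $a_l$ in the least squares fit of $a_t$ on $K$. We have the orthogonal decomposition
$$a_t^{K-l}=B_{lt}\,a_l^{K-l}+a_t^K.\tag{3}$$

Let $m\in\{0,\dots,s\}$ be the largest integer such that $\langle\omega_I,\omega_J\rangle\to1$ for all $m$-sets $I,J$.

**Lemma 3.1.** *If $m=s$, then $\mathcal A_\nu$ has a trap for large $\nu$. If $m<s$, there are $p,q\ge0$ with $p+q=m$, and $\rho<1$, such that*
$$\cos\angle(a_i^K,a_j^K)\to\rho$$
*whenever $K=K^-\cup K^+$, $|K^-|=p$, $|K^+|=q$ and $K^-<i<j<K^+$.*

**Proof.** Let $m=s$. Take an $s$-set $K$ and an index $t\notin K$ preceded by exactly one element of $K$. By (2) and (3), the vector $u=\sum_{l\in K}B_{lt}e_l-e_t$ has signs $+,-,+,-,\dots$ along $K+t$. It has $\lceil s/2\rceil\le k$ negative entries, so $(u,K)$ is a trap.

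Let $m<s$. Any two $(m+1)$-sets are connected by moves of a single index that cross no other index. If the cosine (2) tended to $1$ for all such moves, the triangle inequality would give $\|\omega_I-\omega_J\|\to0$ for all $(m+1)$-sets. This contradicts the choice of $m$. ∎

### 3.2 The Inverse Gram Matrix

Assume $m<s$. Take $K$ as in Lemma 3.1, and a set $T$ of $n$ indices between $K^-$ and $K^+$. Name the elements of $T$ as $1,\dots,n$. Rescale the corresponding vectors so that $\|a_t^K\|=1$, and let $Z$ be the Gram matrix of the $a_t^K$. Then
$$Z\to(1-\rho)I+\rho\mathbf 1\mathbf 1^T.$$
Since $n$ is arbitrary, $\rho\ge0$, so the limit is positive definite. Hence the vectors indexed by $U=K\cup T$ are independent. With $H=Z^{-1}$ and $B=(B_{lt})_{l\in K,t\in T}$, block inversion gives
$$G:=Q_U^{-1}=\begin{pmatrix}Q_K^{-1}+BHB^T&-BH\\-HB^T&H\end{pmatrix}.\tag{4}$$

Call the last element of $K^-$ and the first element of $K^+$ *inner*, when they exist. Define $\varepsilon_l=\pm1$ to be $+1$ at the inner elements and to alternate along $K^-$ and along $K^+$. Since $m\le2k-1$, the number of positive signs is
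$$\kappa:=\lceil p/2\rceil+\lceil q/2\rceil\le k.\tag{5}$$

**Lemma 3.2.**

(i) *The sign of $B_{lt}$ is $\varepsilon_l$.*

(ii) *$(Q_K^{-1})_{ll'}=o(|B_{lt}B_{l't'}|)$ for all $l,l'\in K$ and $t,t'\in T$.*

(iii) *For $i<j$ in $T$, the ratios $B_{lj}/B_{li}$, $l\in K^-$, are asymptotically equivalent, and their limit is $0$ or $1$. The same holds for the ratios $B_{li}/B_{lj}$, $l\in K^+$.*

**Proof.** By (2) and the definition of $m$, we have $\cos\angle(a_l^{K-l},a_t^{K-l})\to\varepsilon_l$. So (3) gives (i), and also $|B_{lt}|\,\|a_l^{K-l}\|\to\infty$. Since $(Q_K^{-1})_{ll}=\|a_l^{K-l}\|^{-2}$, the Cauchy–Schwarz inequality gives (ii).

For (iii), it suffices by symmetry to treat $K^-$. We first prove the equivalence, for which we may assume $p\ge2$. Given positive symbols $[xy]$, define for $x<y<z<w$
$$\chi(x,y,z,w)=\frac{[xw][yz]}{[xz][yw]},\qquad \chi'(x,y,z,w)=\frac{[xy][zw]}{[xz][yw]}.$$
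For any five increasing indices, written $1,\dots,5$, cancellation gives
$$\chi'(1,2,3,4)=\chi'(1,2,3,5)\,\chi(2,3,4,5),\tag{6}$$
$$\chi(1,2,3,5)=\chi(1,2,3,4)\,\chi(1,2,4,5).\tag{7}$$

We use two choices of symbols:

- $[xy]=V(K_0+x+y)$, where $|K_0|=m-2$;
- $[xy]=V(W-x-y)$, where $|W|=m+2$.

They give the same $\chi$ and $\chi'$ when $W=K_0\cup\{x,y,z,w\}$. The numbers $V(I)\langle\omega_I,\omega_K\rangle\sim V(I)$, $|I|=m$, are the maximal minors of a matrix with $m$ rows. The three-term Grassmann–Plücker relation therefore gives $\chi+\chi'\to1$.

Apply (6), with the first choice, to five indices not separated by $K_0$. By homogeneity the limit $c$ of $\chi'$ satisfies $c=c(1-c)$, so $c=0$.

Now use the second choice with $W=K+i+j=\{w_1<w_2<\cdots\}$. We have just shown that $\chi'\to0$ on any four consecutive elements of $W$. Apply (6) to $w_h,w_{h+1},w_{h+2},w_{h+3},w_g$. Induction on $g-h$ gives $\chi(w_h,w_{h+1},w_{h+2},w_g)\to1$ for all $g\ge h+3$. By (7), $\chi(l,l',i,j)\to1$ for consecutive $l<l'$ in $K^-$. Since $|B_{lt}|\sim V(K-l+t)/V(K)$ by (3), this says that $B_{lj}/B_{li}\sim B_{l'j}/B_{l'i}$.

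It remains to find the limit when $l$ is the inner element of $K^-$. For $x,y\in T+l$, let $\theta_{xy}$ be the angle between $a_x^{K-l}$ and $a_y^{K-l}$. These angles are positive and tend to $0$, and (3) gives $B_{lj}/B_{li}\sim\theta_{li}/\theta_{lj}$.

Suppose this ratio tends to infinity. Then $\theta_{xz}=o(\theta_{xy})$ for all $x<y<z$, and so $\theta_{yz}\sim\theta_{xy}$ by the triangle inequality. For four increasing indices we get $\theta_{13}\sim\theta_{34}\sim\theta_{23}\sim\theta_{12}$, contrary to $\theta_{13}=o(\theta_{12})$. Thus the limit is finite. Inserting an index between $i$ and $j$ shows that it equals its own square. ∎

### 3.3 Construction of a Trap

**Theorem 3.1.** *For each $k$ there is $n_k$ such that, for $k\le s\le2k$, every $s$-regular acute family of $n_k$ vectors has a trap.*

**Proof.** Otherwise, for some $s$, there is a homogeneous sequence of $s$-regular acute families without traps. By Lemma 3.1, $m<s$.

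Each trap below has the form $u=-\sum_y\xi_yGe_y$ with $\xi_y>0$, where $y$ runs over a set of *sources* in $U$. We take $\Gamma$ to be $U$ with the sources removed, so that $(Qu)_\Gamma=0$.

**A reduction.** Take $n=s+1$. Let $l$ be inner, and let $v>0$ be row $l$ of $B$, written as a column. We claim that $Hv>0$ is impossible.

If $Hv>0$, then $u=-Ge_l$ is positive on $T$. Since $v=Z(Hv)$ and $|Z_{ij}|\le1$, we have $\sum_t(Hv)_t\ge v_1$. By (4) and Lemma 3.2(i) and (ii),
$$u_{l'}=-(Q_K^{-1})_{l'l}-\sum_tB_{l't}(Hv)_t$$
has sign $-\varepsilon_{l'}$ for every $l'\in K$. By (5), this is a trap, and the claim follows.

We deduce that, for $i<j$ in $T$,
$$Z_{ij}>0,\qquad B_{lj}=o(|B_{li}|),\qquad B_{lj}=O(Z_{ij}|B_{li}|)\qquad(l\in K^-).\tag{8}$$

- Suppose $Z_{ij}\le0$. Then $m\ge1$ by acuteness, so an inner element exists. As $Z$ is a Stieltjes matrix, $Hv>0$.
- Let $v$ now belong to the inner element of $K^-$. If $v_j/v_i\to1$, then $Hv/v_1\to\mathbf 1/(1+(n-1)\rho)>0$. So $v_j=o(v_i)$ by Lemma 3.2(iii).
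- Suppose $v_j=O(Z_{ij}v_i)$ fails. Then $Z_{ij}v_i=o(v_j)$, and also $Z_{ij}v_j=o(v_i)$. Hence $\operatorname{diag}(v)^{-1}Z\operatorname{diag}(v)\to I$, so $(Hv)_t\sim v_t>0$.

Lemma 3.2(iii) extends these conclusions to all $l\in K^-$, which proves (8). For $l\in K^+$ the same relations hold with $i$ and $j$ exchanged. By homogeneity they hold for every $n$.

**Case 1: either $\rho>0$, or $\rho=0$ and $Z_{12}Z_{23}=o(Z_{13})$.** Here (8) improves to
$$B_{lj}=o(Z_{ij}|B_{li}|)\qquad(l\in K^-,\ i<j),\tag{9}$$
and symmetrically for $K^+$. For $\rho>0$ this is immediate. For $\rho=0$, insert an index between $i$ and $j$ and apply (8) twice.

We choose $n$, and reverse the order if necessary, so that
$$-H_{t1}/Z_{1t}\ \text{ has a finite positive limit for every } t\ge2.\tag{10}$$

If $m=2k-1$, take $n=2$ and orient the order so that $p$ is odd. Then (10) holds because $-H_{21}=Z_{12}/(1-Z_{12}^2)$.

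If $m\le2k-2$, take $n=s+1$. For $\rho>0$, (10) follows by inverting the limit of $Z$. For $\rho=0$, the relations $Z_{12}=O(Z_{13}Z_{23})$ and $Z_{23}=O(Z_{12}Z_{13})$ cannot both hold, because $Z_{13}\to0$. Orient the order so that $Z_{13}Z_{23}=o(Z_{12})$. Together with the case hypothesis, this gives $Z_{tt'}Z_{1t'}=o(Z_{1t})$ for all distinct $t,t'\ge2$. By the diagonal scaling used above, the solution $\lambda$ of $Z_{T-1}\lambda=(Z_{1t})_{t\ge2}$ satisfies $\lambda_t\sim Z_{1t}$. Since $-H_{t1}=H_{11}\lambda_t$, we get (10).

Let $u=-Ge_1$. Then $u_1$ has a finite negative limit, $u_t$ is positive and of order $Z_{1t}$ for $t\ge2$, and $u_K=-Bu_T$.

For $l\in K^-$, the term $t=1$ dominates $u_l$ by (8), so $u_l$ has sign $\varepsilon_l$. For $l\in K^+$, the terms $t\ge2$ have a common sign and dominate the term $t=1$ by (9), so $u_l$ has sign $-\varepsilon_l$.

Thus $u$ has $1+\lfloor p/2\rfloor+\lceil q/2\rceil$ negative entries. For both choices of $n$, this number is at most $k$ and $|\Gamma|=m+n-1\ge s$. We have a trap.

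**Case 2: $\rho=0$ and $Z_{13}=O(Z_{12}Z_{23})$.** Choose $n$ so that $U$ splits into the following consecutive blocks:

- if $p\ge1$, a block of size $2\lceil p/2\rceil+1$, consisting of $K^-$ and the first one or two elements of $T$;
- $k-\kappa$ blocks of three elements of $T$;
- if $q\ge1$, a block of size $2\lceil q/2\rceil+1$, consisting of the last one or two elements of $T$ and $K^+$.

As sources take, respectively, the second last element, the middle element and the second element of the block. Let $y_h$ be the source of the $h$th block.

For $i\le j$ in $T$ put $\pi(i,j)=\pi(j,i)=\prod_{t=i}^{j-1}Z_{t,t+1}$. Then $\pi(i,t)\pi(t,j)\le\pi(i,j)$, and the case hypothesis gives $Z_{ij}=O(\pi(i,j))$. For $i\ne j$, cofactor expansion gives
$$H_{ij}\det Z=\sum_P\Big(\prod_{\{t,t'\}\text{ an edge of }P}(-Z_{tt'})\Big)\det Z_{T\setminus P},$$
where $P$ runs over the simple paths from $i$ to $j$ in the complete graph on $T$. All these determinants tend to $1$, and each path contributes $O(\pi(i,j))$. If $j=i+1$, every path other than the single edge visits a third index and contributes $o(\pi(i,j))$. Therefore
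$$H_{ij}=O(\pi(i,j)),\qquad H_{ii}\to1,\qquad H_{i,i+1}\sim-Z_{i,i+1}.\tag{11}$$

Rescale the vectors indexed by $K$ so that $|B_{l1}|=1$ on $K^-$ and $|B_{ln}|=1$ on $K^+$. Extend $\pi$ to $U$ by identifying the elements of $K^-$ with $1$ and those of $K^+$ with $n$. By (8), $B_{lt}=O(\pi(l,t))$. Now (4), (11) and Lemma 3.2(ii) give
$$G_{xy}=O(\pi(x,y))\qquad(x,y\in U).\tag{12}$$
They also give $G_{l1}\to-\varepsilon_l$ and $G_{ll'}\to\varepsilon_l\varepsilon_{l'}$ for $l,l'\in K^-$, and the symmetric limits for $K^+$. Together with (11), these limits show that, for $x$ in block $h$,
$$-G_{xy_h}\sim\pm\pi(x,y_h).\tag{13}$$
The signs are $+,-,+,\dots,-,+$ along the block, with a minus sign at $y_h$.

Put $\xi_1=1$. If $t$ is the last element of block $h$ and another block follows, define $\xi_{h+1}$ by
$$\xi_{h+1}\pi(t+1,y_{h+1})=\xi_h\pi(t,y_h).$$
For $x$ in one of the first $h$ blocks,
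$$\xi_{h+1}\pi(x,y_{h+1})=Z_{t,t+1}\,\xi_h\,\pi(x,t)\pi(t,y_h)=o\big(\xi_h\pi(x,y_h)\big).$$
Symmetrically, $\xi_h\pi(x,y_h)=o(\xi_{h+1}\pi(x,y_{h+1}))$ for $x$ in any later block.

By (12) and (13), each entry of $u=-\sum_h\xi_hGe_{y_h}$ is therefore dominated by the source of its own block. So $u$ has the signs in (13). A block of size $2g+1$ supplies $g$ negative entries and $2g$ elements of $\Gamma$. In total, $u$ has $k$ negative entries and $|\Gamma|=2k\ge s$. We again have a trap.

Both cases contradict the choice of the sequence. ∎

## 4 Lower Bounds for $s\le2k$

In this section $k\le s\le2k$ and $A$ is $(k,s)$-benign. By Proposition 2.1, $A$ is $s$-regular and has no trap. We normalize its columns to unit length.

**Theorem 4.1.** *There is $d_k$, depending only on $k$, such that each column of $A$ has a positive inner product with fewer than $d_k$ other columns.*

**Proof.** Let $d_k$ be the Ramsey number $R(n_k,2k)$, and suppose that $Q_{ij}>0$ for $d_k$ indices $j\ne i$. Theorem 3.1 excludes an acute family of $n_k$ columns. So there is a set $\Gamma$ of $s$ of these indices with pairwise nonpositive inner products. Then $Q_\Gamma$ is a Stieltjes matrix, and $u_\Gamma=Q_\Gamma^{-1}A_\Gamma^Ta_i$ is positive. With $u_i=-1$ we get a trap. ∎

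The next lemma makes the coefficient of $M$ in our bound independent of $k$. For $0<\eta<1$, an *$\eta$-triple* is a set of three columns with at least two of its three inner products $\ge\eta$.

**Lemma 4.1.** *The number of pairwise disjoint $\eta$-triples is bounded in terms of $k$ and $\eta$. If $Q\ge0$ entrywise, it is bounded in terms of $k$ alone.*

**Proof.** If $s=1$, any positive inner product between two columns gives a trap, so there are no triples. Let $s\ge2$, so that $|Q_{xy}|<1$ for $x\ne y$.

*Step 1: choosing $k$ weakly interacting triples.* Call an index $x$ outside a triple *far* from it if
$$Q_{xy}\le0\quad\text{and}\quad Q_{xy}\le Q_{xz}Q_{yz}\qquad\text{for all }y,z\text{ in the triple}.\tag{14}$$
Fewer than $3d_k$ indices violate the first condition.

Suppose that $sd_k$ of the other indices violate the second condition for the same $(y,z)$. Then $Q_{yz}>0$. By Theorem 4.1, these indices include a set $X$ of size $s-1$ with pairwise nonpositive inner products. For $\Gamma=X+z$, the matrix $Q_\Gamma$ is Stieltjes, and
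$$Q_\Gamma^{-1}A_\Gamma^Ta_y=Q_{yz}e_z+Q_\Gamma^{-1}A_\Gamma^T(a_y-Q_{yz}a_z)>0.$$
This gives a trap with $u_y=-1$. Hence the number of indices not far from a given triple is bounded in terms of $k$.

It follows that sufficiently many disjoint triples include $n$ mutually far ones, for any prescribed $n$. The sum of their $3n$ columns has nonnegative squared norm. So the numbers $|Q_{xy}|$, with $x,y$ in different triples, sum to at most $9n$. Averaging gives $k$ triples between which
$$|Q_{xy}|\le\beta:=9k^2/(n-1).$$
If $Q\ge0$, we may take $\beta=0$ by (14). It now suffices to find a trap when $\beta$ is small in terms of $k$ and $\eta$.

For $y\ne z$ in one chosen triple and $x$ in another, we have
$$|\langle a_x,a_y-Q_{yz}a_z\rangle|\le2\beta(1-Q_{yz}).\tag{15}$$
This is clear if $Q_{yz}\le0$. Otherwise, (14) applied to $(y,z)$ and to $(z,y)$ gives
$$0\le|Q_{xy}|-Q_{yz}|Q_{xz}|\le(1-Q_{yz}^2)|Q_{xy}|.$$

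*Step 2: one triple.* Label it $i,j,l$ so that $g:=Q_{jl}\le f:=Q_{ij}\le f':=Q_{il}$. Then $f\ge\eta$. From $2\eta\le\langle a_i,a_j+a_l\rangle\le\sqrt{2+2g}$ we get $1+g\ge2\eta^2$. Put
$$\Delta=1-g^2,\qquad\tau=f-gf'\ge\eta(1-f')>0.$$
The least squares coefficients of $a_i$ on $\{j,l\}$ are $\lambda_j=\tau/\Delta$ and $\lambda_l=(f'-gf)/\Delta\ge\tau/\Delta$. Define
$$a_j^*=\frac{a_j-ga_l}{\Delta},\qquad a_l^*=\frac{a_l-ga_j}{\Delta},\qquad w=\frac{\lambda_ja_j+\lambda_la_l-a_i}{\tau}=a_j^*-\frac{a_i-f'a_l}{\tau}.$$
The vectors $a_j^*,a_l^*$ are dual to $a_j,a_l$, and $w$ is orthogonal to $a_j$ and $a_l$. For $x$ in another chosen triple, (15) gives
$$|\langle a_x,a_j^*\rangle|,\ |\langle a_x,a_l^*\rangle|\le\beta/\eta^2,\qquad|\langle a_x,w\rangle|\le3\beta/\eta^2.\tag{16}$$

*Step 3: combining the triples.* Let $\Gamma$ consist of the $2k$ indices of types $j$ and $l$, and let $w_1,\dots,w_k$ be the vectors from Step 2. We seek $\zeta\in\mathbb R^\Gamma$ such that
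$$\sum_{h=1}^kw_h+\sum_{y\in\Gamma}\zeta_ya_y^*\tag{17}$$
is orthogonal to every $a_x$, $x\in\Gamma$.

By (16), the matrix of this linear system differs from $I$ by at most $\beta/\eta^2$ in each entry. Its right side has entries at most $3k\beta/\eta^2$ in absolute value. For small $\beta$ the matrix is invertible, so $A_\Gamma$ has full column rank, and the solution satisfies $\|\zeta\|_\infty<1/2$.

Expand (17) as $Au$ using the definitions in Step 2. In each triple,
$$u_i=-1/\tau<0,\qquad u_j,u_l\ge(1-|\zeta_j|-|\zeta_l|)/\Delta>0.$$
Thus $(u,\Gamma)$ is a trap. ∎

**Theorem 4.2.** *For $k\ge1$ and $0<\epsilon\le1$ there are constants $c(k,\epsilon)$ and $c(k)$ with the following property. If $k\le s\le2k$ and $A$ is $(k,s)$-benign, then*

(i) *$N\le(4+\epsilon)\operatorname{rank}A+c(k,\epsilon)$;*

(ii) *$N\le\operatorname{rank}A+c(k)$ if $A^TA$ has nonnegative entries;*

(iii) *$N<n_k$ if $A^TA$ has positive entries.*

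**Proof.** (i) Take $\eta=\epsilon/(2d_k)$, and delete the columns of a maximal family of disjoint $\eta$-triples. By Lemma 4.1, this removes at most $c(k,\epsilon)$ columns. Split the remaining Gram matrix into entrywise positive and negative parts, $Q'=P-R$.

Each row of $P$ has at most one off-diagonal entry $\ge\eta$, and fewer than $d_k$ nonzero off-diagonal entries. Hence $\|P\|\le2+d_k\eta$. For a unit vector $x$, the inequality $|x|^TQ'|x|\ge0$ gives
$$x^TQ'x\le|x|^T(P+R)|x|\le2|x|^TP|x|\le4+\epsilon.$$
So the number of remaining columns is $\operatorname{tr}Q'\le(4+\epsilon)\operatorname{rank}A$.

(ii) Take $\eta$ smaller than every positive entry of $Q$, and delete columns in the same way. This removes at most $c(k)$ columns. After a permutation, $Q'$ is block diagonal with blocks of order one or two. Blocks of order two occur only if $s\ge2$, and then they are nonsingular by $s$-regularity. So the remaining columns are independent.

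(iii) This follows from Theorem 3.1 and Proposition 2.1. ∎

**Remark 4.1.** The obstruction persists when the sparse solution is unique. Suppose $A$ violates one of these bounds and is $(s+k)$-regular, as a generic matrix with $M\ge3k$ is. Then the additional local minimizer has $r>0$. By Lemma 2.1 it has exactly $s$ nonzero entries. It is therefore strict, and it is a fixed point of iteration (18) below for all sufficiently small stepsizes. We make no such claim for a prescribed stepsize.

**Remark 4.2.** The coefficient $4$ cannot be replaced by a number below $1+1/s$. Indeed, let $A$ be $s$-regular with $Q_{ij}\le0$ for $i\ne j$. For a local minimizer $x$ and $u=x-\bar x$, we have $0=\langle u^+,Qu\rangle\ge\|Au^+\|^2$. So $x\le\bar x$, and Lemma 2.1 then gives $x=\bar x$. This applies to the identity matrix. It also applies to direct sums of regular simplices centered at the origin of $\mathbb R^s$, for which $N=(1+1/s)M$.

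## 5 Gradient Support Projection for $s\ge2k+1$

In this section $2k+1\le s\le N$, and $b=A\bar x$ with $\bar x\ge0$ and $\|\bar x\|_0\le k$.

**Assumption 5.1.** All minors of $Q$ of order $2k+1$ are positive.

By the Cauchy–Binet formula, this holds if $M\ge2k+1$ and all minors of $A$ of order $2k+1$ are positive. Classical examples [14] are $A_{ij}=t_j^{\,i-1}$ with $0<t_1<\dots<t_N$, and $A_{ij}=\exp(-(z_i-t_j)^2)$ with increasing $z_i$ and $t_j$.

**Lemma 5.1.** *Under Assumption 5.1 there is $\gamma>0$ such that $\|(Qu)_\Gamma\|\ge\gamma\|u\|$ whenever $|\Gamma|\ge2k+1$ and $u$ has at most $k$ negative entries.*

**Proof.** We may take $|\Gamma|=2k+1$. By Cramer's rule, each support-minimal nonzero solution of $(Qv)_\Gamma=0$ has $2k+2$ nonzero entries of alternating sign. Every vector in a subspace is a sum of support-minimal vectors of that subspace whose nonzero entries agree with it in sign [18]. So every nonzero solution has at least $k+1$ negative entries. The unit vectors with at most $k$ negative entries form a compact set, which gives $\gamma$. ∎

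**Theorem 5.1.** *Under Assumption 5.1, $A$ is $(k,s)$-benign. The least number of rows of a $(k,s)$-benign matrix is exactly $2k+1$.*

**Proof.** Let $x$ be a local minimizer. Then $u=x-\bar x$ has at most $k$ negative entries. By Lemma 2.1, either $Qu$ vanishes on $s$ indices or $Au=0$. In both cases Lemma 5.1 gives $u=0$.

The examples above allow $M=2k+1$. If $M\le2k$, there is a nonzero kernel vector with at most $2k+1$ nonzero entries, at most $k$ of them negative. It gives two global minimizers, as in Proposition 2.1. ∎

Put $L=\lambda_{\max}(Q)$ and consider the iteration
$$x^{n+1}\in\mathrm P_{\mathcal F}\big(x^n-\alpha_n\nabla r(x^n)\big),\qquad0<\alpha_n<1/L.\tag{18}$$
We use two facts from [1, Proposition 3.1 and Lemma 4.1]. The projection $\mathrm P_{\mathcal F}(y)$ keeps $s$ largest entries of the positive part of $y$, and
$$r(x^{n+1})\le r(x^n)-\tfrac12(1/\alpha_n-L)\|x^{n+1}-x^n\|^2.\tag{19}$$

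**Theorem 5.2.** *Under Assumption 5.1, for every $x^0\in\mathcal F$,*
$$r(x^{n+1})\le\frac{r(x^n)}{1+\alpha_n(1-\alpha_nL)\gamma^2/L},\qquad\|x^n-\bar x\|^2\le\frac{2L}{\gamma^2}\,r(x^n).$$
*Hence $x^n\to\bar x$ linearly if the stepsizes stay in a compact subset of $(0,1/L)$.*

**Proof.** Write $\alpha=\alpha_n$, $u=x^n-\bar x$ and $u'=x^{n+1}-\bar x$. Lemma 5.1 gives $\gamma\|u\|\le\|Qu\|\le\sqrt L\,\|Au\|$, which is the second inequality. The same bound holds for $u'$. By (19), the first inequality follows from
$$\|u'-u\|\ge\alpha\gamma\|Au'\|/\sqrt L.\tag{20}$$

*Case 1: $x^{n+1}$ has a support $\Gamma$ of size $s$.* Then $(u'-u)_\Gamma=-\alpha(Qu)_\Gamma$, so $\|u'-u\|\ge\alpha\gamma\|u\|$. Since $\sqrt L\,\|u\|\ge\|Au\|\ge\|Au'\|$, we get (20).

*Case 2: $\|x^{n+1}\|_0<s$.* Then $x^{n+1}$ is also the projection onto the convex set $\mathbb R^N_+$. Testing its variational inequality at $\bar x$ gives $\langle u-u'-\alpha Qu,u'\rangle\ge0$. Hence
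$$\alpha\|Au'\|^2\le\langle(I-\alpha Q)(u-u'),u'\rangle\le\|u-u'\|\,\sqrt L\,\|Au'\|/\gamma,$$
which gives (20). ∎

**Remark 5.1.** Consider GSPA [1] with trial stepsize $\alpha_0<1/L$, backtracking factor $\beta$ and Armijo parameter $\sigma\le\alpha_0\beta(1-\alpha_0\beta L)$. By (19), it uses only the stepsizes $\alpha_0$ and $\alpha_0\beta$, so Theorem 5.2 applies. No restricted isometry property or separation of the support is required. However, $\gamma$ can be very small, so the theorem gives no complexity bound that is uniform in $A$.

## 6 Conclusion

For fixed $k$, the number of measurements needed to remove all spurious local minimizers from (1) is of order $N$ when $k\le s\le2k$, and equals $2k+1$ when $s\ge2k+1$. With nonnegative measurements, a budget of at most $2k$ saves only a bounded number of rows.

Two quantitative questions remain open. Our constants come from Ramsey's theorem and a limiting argument, and we have no explicit bounds for them. The best coefficient of $\operatorname{rank}A$ in Theorem 4.2(i) lies between $1+1/s$ and $4$, and we have not determined it.
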